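# A Direct Proof That the Marginal Factorization Characterizes Equivalent Bayesian Networks

Claude

*Autonomous unpublished manuscript*

Wu and Wong showed that two directed acyclic graphs (DAGs) represent the same probability distributions exactly when they have the same intrinsic factorization, the expression left after every conditional distribution is written as a ratio of marginals and common factors are canceled. Their proof rests on Chickering's theorem on covered edges, which in turn rests on the Verma–Pearl criterion. This article gives a short proof from the definitions. If two intrinsic factorizations differ, a parity distribution on a largest set where they differ factorizes with respect to exactly one of the DAGs. The Verma–Pearl criterion then follows as an application.

## 1. INTRODUCTION

A Bayesian network describes a joint probability distribution (jpd) by attaching a conditional probability distribution (CPD) to each node of a DAG and multiplying these CPDs. Different DAGs can describe the same family of jpds, and such DAGs are called equivalent. Wu and Wong [1, Theorem 4] proved that equivalence can be recognized by cancellation alone: two DAGs are equivalent if and only if their products of CPDs reduce to the same ratio of marginals.

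Although the statement is algebraic, its proof in Ref. 1 draws on the graphical theory of equivalence. We show that this theory is not needed. One implication follows because probabilities sum to one. The other follows by computing the marginals of one explicit distribution. The proof uses no d-separation, v-structures, or edge reversals, and it invokes no earlier theorem. It covers arbitrary discrete variables and jpds that take the value zero.

Section 2 fixes the notation. Section 3 reviews earlier work and proves the theorem. Section 4 deduces the Verma–Pearl criterion and adds a note on compelled edges. Section 5 concludes.

## 2. BACKGROUND

Let $U$ be a finite set of discrete variables, each with at least two values. We take the domains to be finite; Remark 2 covers countable ones. For a jpd $p$ and a set $A\subseteq U$, the marginal $p(A)$ is regarded as a function of a full configuration of $U$, with $p(\emptyset)=1$. We abbreviate $\{a,b\}$ to $ab$. In a DAG $\mathcal D$ on $U$, the parents of $v$ form the set $pa(v)$, and its *family* is $fa(v)=\{v\}\cup pa(v)$.

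**Definition 1.** For any jpd $p$ and DAG $\mathcal D$, put

$$p_{\mathcal D}=\prod_{v\in U}p(v\mid pa(v)),\qquad p(v\mid pa(v))=\frac{p(fa(v))}{p(pa(v))}.\tag{1}$$

At a parent configuration of probability zero, the CPD is taken to be an arbitrary distribution of $v$. We say that $p$ *factorizes* with respect to $\mathcal D$ if $p_{\mathcal D}=p$.

The function $p_{\mathcal D}$ is always a jpd, as one sees by summing out the variables, children before parents. Consequently,

$$p_{\mathcal D}=p\quad\Longleftrightarrow\quad p_{\mathcal D}=p\ \text{ wherever }p>0.\tag{2}$$

Indeed, under the condition on the right, the configurations with $p>0$ already carry all the mass of $p_{\mathcal D}$. Every marginal is positive at those configurations, so the arbitrary choices in Definition 1 do not affect whether $p$ factorizes.

## 3. THE INTRINSIC FACTORIZATION AND EQUIVALENT DAGs

### 3.1. Equivalent DAGs and Their Earlier Characterizations

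**Definition 2.** Two DAGs on $U$ are *equivalent* if the same jpds factorize with respect to both.

Verma and Pearl [2] and Frydenberg [3] characterized equivalence by skeletons and v-structures (Theorem 2 below). From that criterion, Chickering [4] proved that equivalent DAGs are joined by a sequence of reversals of covered edges. Wu and Wong [1] then checked that one such reversal preserves the intrinsic factorization.

Studený [5, Corollary 7.1] obtained the same characterization, for equivalence defined by conditional independence, in terms of the *standard imset*. Up to sign and a fixed shift, this is the vector $m_{\mathcal D}$ below. Studený, Hemmecke, and Lindner [6, 7] transformed it into the *characteristic imset*, our $c_{\mathcal D}$. Lemma 1 and its proof are theirs [7, Theorem 3.2]. They deduce that $c_{\mathcal D}$ characterizes equivalence from Studený's theorem. Hu and Evans [8] proved a version for maximal ancestral graphs by arguments about separation.

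The shortest route we can assemble from this literature has three stages. First, one proves that equivalent DAGs share their skeleton and v-structures, which fixes $c_{\mathcal D}$ on pairs and triples. Second, one extends this to larger sets by induction [7, Lemma 3.9]. Third, one applies Möbius inversion. The proof below replaces the first two stages by one calculation, valid for sets of every size, and the third by the choice of a largest set.

The closest earlier idea is due to Evans [9, 10]. He described the tangent space of a discrete network model at the uniform distribution by interaction terms, and used it to distinguish models. Our distribution perturbs the uniform one by a single such term. Parity distributions of this kind are themselves standard in the study of conditional independence. The observation used here is that Equation 1 can be evaluated on them exactly, and that this evaluation proves the theorem.

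### 3.2. A Direct Proof of the Algebraic Characterization

Three variables are enough to show the idea.

**Example 1.** After cancellation, Equation 1 for the DAGs $a\to c\leftarrow b$ and $a\to c\to b$ reads, respectively,

$$\frac{p(a)\,p(b)\,p(abc)}{p(ab)}\qquad\text{and}\qquad\frac{p(ac)\,p(bc)}{p(c)}.$$

The largest set on which these expressions differ is $abc$. Let the variables take the values $\pm1$, and let $p=\frac18\left(1+\frac12\,a\cdot b\cdot c\right)$. Every proper marginal of $p$ is uniform. The first expression therefore equals $p$, whereas the second equals the constant $\frac18$. Thus the DAGs are not equivalent.

**Definition 3.** For nonempty $A\subseteq U$, let

$$m_{\mathcal D}(A)=\#\{v: fa(v)=A\}-\#\{v: pa(v)=A\}.$$

The *intrinsic factorization* of $\mathcal D$ is the formal expression

$$\prod_{\emptyset\ne A\subseteq U}p(A)^{m_{\mathcal D}(A)}.\tag{3}$$

This is what remains of Equation 1 when identical numerators and denominators are canceled, as in Definition 6 of Ref. 1. Two DAGs have the same intrinsic factorization precisely when $m_{\mathcal D}=m_{\mathcal D'}$.

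For nonempty $S\subseteq U$, call $v$ an *apex* of $S$ if $v\in S$ and all other members of $S$ are parents of $v$. Equivalently, $S\subseteq fa(v)$ but $S\not\subseteq pa(v)$. Let $c_{\mathcal D}(S)$ be the number of apexes of $S$ in $\mathcal D$.

**Lemma 1.** *For nonempty $S$, we have $c_{\mathcal D}(S)=\sum_{A\supseteq S}m_{\mathcal D}(A)$, and this number is $0$ or $1$.*

**Proof.** The sum is the number of nodes with $S\subseteq fa(v)$ minus the number with $S\subseteq pa(v)$, so it counts the apexes. Two distinct apexes would be parents of each other, which acyclicity forbids. ∎

**Theorem 1** (Wu and Wong). *DAGs $\mathcal D$ and $\mathcal D'$ on $U$ are equivalent if and only if their intrinsic factorizations coincide.*

**Proof.** Suppose $m_{\mathcal D}=m_{\mathcal D'}$, and let $p$ be any jpd. Wherever $p>0$, both $p_{\mathcal D}$ and $p_{\mathcal D'}$ equal Expression 3. By Equation 2, $p_{\mathcal D}=p$ if and only if $p_{\mathcal D'}=p$. Hence the DAGs are equivalent.

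Now suppose $m_{\mathcal D}\ne m_{\mathcal D'}$, and let $S$ be a largest nonempty set on which they differ. The sums in Lemma 1 for the two DAGs differ in exactly one term, so $c_{\mathcal D}(S)\neq c_{\mathcal D'}(S)$. By symmetry, assume that $S$ has one apex in $\mathcal D$ and none in $\mathcal D'$.

For each $v\in S$, let the function $s_v$ be $+1$ at one value of $v$, $-1$ at another, and $0$ at any remaining values. Let $q$ be the uniform jpd, and put

$$p=q\,h,\qquad h=1+\tfrac12\prod_{v\in S}s_v>0 .$$

Summing over any variable of $S$ annihilates the product in $h$. Therefore

$$p(A)=\begin{cases}q(A)\,h&\text{if }S\subseteq A,\\ q(A)&\text{otherwise.}\end{cases}\tag{4}$$

The case $A=\emptyset$ shows that $p$ is a jpd. Dividing $p(fa(v))$ by $p(pa(v))$, we obtain in either DAG

$$p(v\mid pa(v))=\begin{cases}q(v)\,h&\text{if }v\text{ is an apex of }S,\\ q(v)&\text{otherwise.}\end{cases}$$

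Multiplying over $v$ gives $p_{\mathcal D}=qh=p$ and $p_{\mathcal D'}=q$. Because $h$ takes the value $\frac32$, we have $q\ne p$. Thus $p$ factorizes with respect to $\mathcal D$ but not $\mathcal D'$, and the DAGs are not equivalent. ∎

**Corollary 1** [6, 7]. *$\mathcal D$ and $\mathcal D'$ are equivalent if and only if $c_{\mathcal D}=c_{\mathcal D'}$.*

**Proof.** If $m_{\mathcal D}=m_{\mathcal D'}$, then $c_{\mathcal D}=c_{\mathcal D'}$ by Lemma 1. Otherwise $c_{\mathcal D}$ and $c_{\mathcal D'}$ differ at the set $S$ chosen above. Apply Theorem 1. ∎

**Remark 1.** The separating jpd is strictly positive and exists for every choice of domains. Theorem 1 therefore also holds if Definition 2 is restricted to positive jpds, or is required for all choices of domains at once. The same jpd shows that formally different intrinsic factorizations also differ as functions of $p$.

**Remark 2.** If some domains are countably infinite, let $q$ be a strictly positive jpd under which the variables are independent and the two values with $s_v=\pm1$ are equally likely. Equation 4 and the rest of the proof are unchanged. The requirement of two values per variable is necessary. If $a$ is constant, then $a\to b$ is equivalent to the edgeless DAG, although the expressions $p(ab)$ and $p(a)p(b)$ differ.

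## 4. AN APPLICATION TO THE GRAPHICAL CHARACTERIZATION

The proof of Theorem 1 is complete. Because it did not use the graphical criterion for equivalence, that criterion can now be derived from it.

### 4.1. Skeletons and v-Structures

**Definition 4.** The *skeleton* of a DAG is its set of unordered pairs of adjacent nodes. A *v-structure* is a triple $(x,y,z)$ of distinct nodes with $x\to y\leftarrow z$ and with $x,z$ nonadjacent.

**Theorem 2** [2, 3]. *Two DAGs on $U$ are equivalent exactly when their skeletons agree and their v-structures agree.*

**Proof.** By Corollary 1, equivalence means that the same sets have an apex in both DAGs.

Two nodes are adjacent if and only if their pair has an apex. If $x$ and $z$ are nonadjacent, then only $y$ can be an apex of $\{x,y,z\}$, so this triple has an apex if and only if $(x,y,z)$ is a v-structure (compare [7, Theorem 3.7]). Equivalent DAGs therefore share their skeleton and v-structures.

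Conversely, suppose $\mathcal D$ and $\mathcal D'$ share these, and let $v$ be an apex of $S$ in $\mathcal D$. Choose $w\in S$ that has no child in $S$ in the DAG $\mathcal D'$. Suppose some other $z\in S$ is not adjacent to $w$. Since $v$ is adjacent to every other member of $S$, it differs from both $w$ and $z$. Then $(w,v,z)$ is a v-structure of $\mathcal D$, and hence of $\mathcal D'$, contrary to the choice of $w$. So all other members of $S$ are adjacent to $w$, and they must be its parents in $\mathcal D'$. Thus $S$ has an apex in $\mathcal D'$. Exchanging the two DAGs finishes the proof. ∎

### 4.2. A Note on Compelled Edges

An edge of a DAG is *compelled* if it occurs, with the same direction, in every equivalent DAG. Wu and Wong apply their characterization in an algorithm for finding such edges. For each denominator $p(X)$, the algorithm lists the numerators $p(Y)$ with $X\subseteq Y$. When the length of a list equals the multiplicity of its denominator, those numerators are reserved for it and removed from the other lists. Once nothing changes, the algorithm returns the edges from $X$ to $Y-X$ for the reserved pairs.

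Theorem 5 of Ref. 1 asserts that this finds every compelled edge. We do not reprove that secondary claim, because it fails as stated.

**Example 2.** Take the DAG with edges $a\to c$, $b\to c$, $c\to d$, $c\to e$, $c\to f$, $d\to e$, and $e\to f$. Its intrinsic factorization is

$$\frac{p(a)\,p(b)\,p(abc)\,p(cde)\,p(cef)}{p(ab)\,p(c)\,p(ce)}.$$

The algorithm reserves $abc$ for $ab$. The denominators $c$ and $ce$, each of multiplicity one, are then both left with the list $\{cde,cef\}$. Only $a\to c$ and $b\to c$ are returned. Yet $c\to d$ is compelled. By Theorem 2, every equivalent DAG contains $a\to c\leftarrow b$, so the orientation $d\to c$ would create a new v-structure $(a,c,d)$.

This does not affect Theorem 1. Studený and Vomlel [11] give an algorithm that recovers the compelled edges from the standard imset, and hence from the intrinsic factorization.

## 5. CONCLUSION

We have proved directly that the intrinsic factorization characterizes equivalent DAGs. The argument turns on one calculation: for a parity distribution on a set $S$, the product of CPDs returns that distribution if $S$ has an apex, and returns the uniform distribution otherwise. The calculation gives an explicit, strictly positive jpd separating any two inequivalent DAGs. It also makes the graphical criterion, on which the original proof depended, a short consequence of the algebraic one.
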